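# A Necessary and Sufficient Condition for a Uniform Exact Penalty Parameter of an Inner Approximation Method for a Reverse Convex Programming Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inner approximation method of Yamada, Tanino and Inuiguchi, with the $\ell_1$ penalty, for a reverse convex programming problem in $\mathbb R^n$, $n\ge2$. The objective function is convex with compact level sets, and the convex constraints satisfy an error bound on bounded sets. Differentiability is not assumed. We introduce a geometric margin $\rho\ge0$ and show that $\rho>0$ is necessary and sufficient for one penalty parameter to be exact for all sufficiently fine initial polytopes. This condition is strictly weaker than the constraint qualification of the known theorem. For $0<\rho\le1$ and initial polytopes containing a fixed ball, we obtain an exact penalty parameter of order $1/\rho$ and a bound of order $\rho^{-(n-1)/2}$ on the number of increases of the parameter. Both orders are best possible.

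**Keywords:** Global Optimization, Reverse Convex Programming Problem, Inner Approximation Method, Exact Penalty Parameter, Constraint Qualification

## 1 Introduction

We consider the minimization of a convex function $f$ over $Y\setminus\operatorname{int}X$, where $X$ is a compact convex set and $Y$ is a closed convex set. Yamada, Tanino and Inuiguchi [12] solve this problem by approximating $X$ from inside by polytopes and penalizing the constraints of the resulting convex subproblems. Their Algorithm IA-P multiplies the penalty parameter by a constant whenever the selected point violates these constraints. We call such an iteration an *update*. In [13, Theorem 5.2], they show that only finitely many updates occur for the $\ell_1$ penalty. Their proof uses continuous gradients, Slater's condition for $Y$, and a constraint qualification (A5), recalled in Section 2. It gives no bound on the number of updates.

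For one fixed problem, exact penalization is characterized by calmness (Burke [3], Dolgopolik [5]). Results for concave and DC constraints are given by Le Thi, Pham Dinh and Ngai [9]. For a method with changing relaxations in semi-infinite programming, Bigi and Tomassini [2] recently obtained an exact penalty theorem under compactness and a global constraint qualification. To our knowledge, no necessary and sufficient condition has been given for Algorithm IA-P.

In this paper, we remove differentiability, weaken Slater's condition to an error bound, and replace (A5) by the positivity of a margin $\rho$. Under assumptions (H1)–(H3) of Section 2, we prove the following.

- If $\rho>0$, the conclusion of [13, Theorem 5.2] holds with an explicit penalty parameter and a bound on the number of updates (Theorem 4.1). The condition $\rho>0$ follows from (A5), and it holds whenever $Y$ is polyhedral (Proposition 2.1).
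- If $\rho=0$, then for every sufficiently large initial parameter, arbitrarily fine initial polytopes force arbitrarily many updates. Thus $\rho>0$ characterizes exactness that is uniform in the initial polytope (Theorem 5.2).
- The orders $1/\rho$ for the parameter and $\rho^{-(n-1)/2}$ for the number of updates cannot be improved (Theorem 6.1 and Example 6.1).
- Calmness cannot replace $\rho>0$. A run can have infinitely many updates although the original problem has an exact penalty function (Example 6.2).

Section 2 states the problem and defines the margin, and Section 3 describes the algorithm. Sections 4 and 5 prove sufficiency and necessity, respectively. Section 6 shows that the results are sharp.

We use the following notation. The closed Euclidean unit ball is $U$, and $t_+=\max\{t,0\}$. For a convex set $K$, we write $\operatorname{int}K$, $\operatorname{bd}K$, $N_K(x)$ and $\sigma_K$ for its interior, boundary, normal cone at $x$ and support function. Its polar set is $K^\circ=\{v:\sigma_K(v)\le1\}$. We abbreviate $\sigma_X$ to $\sigma$. The convex hull is denoted by $\operatorname{co}$, and the vertex set of a polytope $S$ by $V(S)$.

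## 2 A Reverse Convex Programming Problem and Its Margin

Let $n\ge2$, and let $f,p,r_1,\dots,r_J:\mathbb R^n\to\mathbb R$ be convex. The problem is

$$(RCP)\quad\text{minimize } f(x)\quad\text{subject to } x\in Y\setminus\operatorname{int}X,$$

where $X=\{x:p(x)\le0\}$ is compact and $Y=\{x:r_j(x)\le0,\ j=1,\dots,J\}$. We make the following assumptions throughout.

**(H1)** $Y\setminus\operatorname{int}X\ne\emptyset$, and some lower level set of $f$ is nonempty and compact.

**(H2)** $p(0)<0$ and $0\in Y$.

**(H3)** For each bounded set, there is $\tau>0$ such that $\operatorname{dist}(x,Y)\le\tau\sum_j r_j(x)_+$ on that set.

Assumption (H3) holds if all $r_j$ are affine (Hoffman [8]). It also holds if $\max_j r_j(\hat x)=-b<0$ for some $\hat x$. Indeed, with $e=\sum_j r_j(x)_+$, the point $(bx+e\hat x)/(b+e)$ lies in $Y$ and is within $e\|x-\hat x\|/b$ of $x$. Hence (H1)–(H3) follow from assumptions (A1)–(A4) of [13]. The remaining assumption of [13], which we do not impose, is

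**(A5)** $\{y:\langle w,y-x\rangle\ge0\}\cap\operatorname{int}Y\ne\emptyset$ for all $x\in Y\cap\operatorname{bd}X$ and $w\in\partial p(x)$.

All lower level sets of $f$ and $p$ are compact [11, Corollary 8.7.1], and $\operatorname{int}X=\{x:p(x)<0\}$. In particular, $(RCP)$ has an optimal solution. Let $f^*$ be its optimal value. For $\beta<f^*$, the set

$$Y_\beta=\{x\in Y:f(x)\le\beta\}$$

contains no feasible point, so it is a compact subset of $\operatorname{int}X$.

We define the *margin* $\rho$ by

$$W=\{w:\ w\in N_Y(x)\text{ and }\langle w,x\rangle=1\text{ for some }x\in Y\text{ with }f(x)<f^*\},$$

$$\rho=\inf\{\sigma(w)-1:w\in W\},\qquad \inf\emptyset=+\infty. \tag{1}$$

Each $w\in W$ describes a hyperplane that supports $Y$ at a point of $\operatorname{int}X$, so $\sigma(w)>1$. The condition $\rho>0$ says that these hyperplanes cut $X$ at a depth bounded away from zero.

Restricting attention to points with $f(x)<f^*$ is an idea from the enhanced Fritz John conditions (Bertsekas and Ozdaglar [1]). Comparing normals at nearby points outside the feasible set resembles intrinsic transversality (Drusvyatskiy, Ioffe and Lewis [6]).

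**Proposition 2.1** *Each of the following conditions implies $\rho>0$.*

*(i) $Y=P\cap Z$ with $P$ polyhedral and $Z$ closed and convex, and $\{y\in P:\langle w,y-\bar x\rangle\ge0\}\cap\operatorname{int}Z\ne\emptyset$ for every optimal $\bar x\in\operatorname{bd}X$ and $w\in\partial p(\bar x)$.*

*(ii) At every optimal $\bar x\in\operatorname{bd}X$, the function $p$ is differentiable, and there is $c>0$ such that $\operatorname{dist}(x,Y\setminus\operatorname{int}X)\le c|p(x)|$ for all $x\in Y\cap\operatorname{int}X$ near $\bar x$.*

*Proof.* Suppose that $\rho=0$. Choose $w^i\in W$ with $\sigma(w^i)\to1$, and let $x^i\in\operatorname{int}X$ be corresponding points of $Y$. Both sequences are bounded, so we may assume that $w^i\to\bar w$ and $x^i\to\bar x$. Then $\langle\bar w,\bar x\rangle=1=\sigma(\bar w)$, $\bar x\in Y$ and $f(\bar x)\le f^*$. Hence $\bar x\in\operatorname{bd}X$ is optimal and $0\ne\bar w\in N_X(\bar x)$. Since $p(0)<0$, this normal cone is generated by $\partial p(\bar x)$ [11, Corollary 23.7.1]. Thus $t\bar w\in\partial p(\bar x)$ for some $t>0$.

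Under (i), take $y\in P$ and $\varepsilon>0$ with $y+\varepsilon U\subset Z$ and $\langle\bar w,y-\bar x\rangle\ge0$. Since $P$ is polyhedral and meets $\operatorname{int}Z$, we have $N_Y=N_P+N_Z$ on $Y$ [11, Theorem 23.8]. Write $w^i=a^i+b^i$ with $a^i\in N_P(x^i)$ and $b^i\in N_Z(x^i)$. Then

$$\varepsilon\|b^i\|\le\langle b^i,x^i-y\rangle\le\langle w^i,x^i-y\rangle\to\langle\bar w,\bar x-y\rangle\le0.$$

Therefore $a^i\to\bar w$. The set $P$ has finitely many normal cones, so we may assume that $N_P(x^i)=N_P(x^1)$ for all $i$. It follows that $\bar w\in N_P(x^1)$, and hence $\langle\bar w,x^1\rangle\ge\langle\bar w,\bar x\rangle=\sigma(\bar w)$. This contradicts $x^1\in\operatorname{int}X$.

Under (ii), take feasible points $y^i$ with $\|y^i-x^i\|\le c|p(x^i)|$, and take $g^i\in\partial p(y^i)$. Then $y^i\to\bar x$, and upper semicontinuity of $\partial p$ gives $g^i\to\nabla p(\bar x)=t\bar w$. Since $\langle w^i,y^i-x^i\rangle\le0$,

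$$0<|p(x^i)|\le p(y^i)-p(x^i)\le\langle g^i-tw^i,y^i-x^i\rangle\le c\|g^i-tw^i\|\,|p(x^i)|.$$

This is impossible for large $i$. □

Taking $P=\mathbb R^n$ shows that (A5) implies $\rho>0$. Taking $Z=\mathbb R^n$ and $y=\bar x$ shows that $\rho>0$ for every polyhedral $Y$. Since (A5) fails when $Y$ is a polytope inscribed in $X$, the condition $\rho>0$ is strictly weaker than (A5).

## 3 An Inner Approximation Method Using Penalty Functions

### 3.1 Relaxed Problems and the Algorithm

For $v\in\mathbb R^n$ and $\mu>0$, let

$$h(x,v)=1-\langle v,x\rangle,\qquad\theta_v(x)=\sum_j r_j(x)_++h(x,v)_+,\qquad F_{v,\mu}=f+\mu\theta_v.$$

As in [13], we consider

$$(SP(v))\quad\text{minimize } f(x)\quad\text{subject to } x\in Y,\ \langle v,x\rangle\ge1,$$

$$(SP1(v,\mu))\quad\text{minimize } F_{v,\mu}(x)\quad\text{subject to } x\in\mathbb R^n.$$

The second problem is always solvable by (H1). For a polytope $S_k\subset X$, the relaxed problem $(P_k)$ is to minimize $f$ over $Y\setminus\operatorname{int}S_k$.

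The following is the algorithm of [12, 13] with penalty exponent one. We read its update test as $\theta_{v^k}(x(k))>0$, in accordance with [13, Theorem 5.2].

**Algorithm IA-P**

**Initialization.** Take $\mu_1>0$, $B>1$ and a finite set $V_1\subset X$ such that $S_1=\operatorname{co}V_1$ contains $0$ in its interior. Set $k=1$.

**Step 1.** Find a pair $(v^k,x(k))$ minimizing $F_{v,\mu_k}(x)$ over $v\in V(S_k^\circ)$ and $x\in\mathbb R^n$. Call the minimum $m_k$.

**Step 2.**

a. Stop if $x(k)\in Y\setminus\operatorname{int}X$.

b. Otherwise, find a minimizer $z^k$ of $\max\{p(x),h(x,v^k)\}$, and call the minimum $\omega_k$. Put $V_{k+1}=V_k\cup\{z^k\}$ if $\omega_k<0$, and $V_{k+1}=V_k$ otherwise. Put $\mu_{k+1}=B\mu_k$ if $\theta_{v^k}(x(k))>0$, and $\mu_{k+1}=\mu_k$ otherwise. Let $S_{k+1}=\operatorname{co}V_{k+1}$, increase $k$ by one, and go to Step 1.

Ties are broken arbitrarily. Iteration $k$ is *exact* if $\theta_{v^k}(x(k))=0$, and is an *update* otherwise. We define $z^k$ and $\omega_k$ at a stopping iteration as well.

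An execution of this algorithm is an *ordinary run*. We also consider *enlarged runs*, in which Step 2b may add any further finite subset of $X$ to $V_{k+1}$. Every ordinary run is an enlarged run. In all runs, $S_1\subset S_2\subset\cdots\subset X$.

### 3.2 Properties of an Iteration

Put $a=-p(0)>0$ and $\psi(t)=at/(1+a+t)$. The function $\psi$ is increasing for $t\ge0$.

**Lemma 3.1** *At iteration $k$ of an enlarged run, the following hold.*

*(i) $m_k\le F_{u,\mu_k}(x)$ for all $u\in S_k^\circ$ and $x\in\mathbb R^n$. Moreover, $m_k\le\min(P_k)\le f^*$.*

*(ii) If the iteration is exact, then $x(k)$ solves $(P_k)$ and $(SP(v^k))$. The algorithm can stop only at an exact iteration.*

*(iii) $\sigma(v^k)\ge1$ and $p(z^k)\le\omega_k\le-\psi(\sigma(v^k)-1)$.*

*Proof.* (i) The maximum of $\langle u,x\rangle$ over $u\in S_k^\circ$ is attained at a vertex, which gives the first inequality. If $x\in Y\setminus\operatorname{int}S_k$, this maximum is at least one, so $m_k\le f(x)$.

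(ii) At an exact iteration, $x(k)$ is feasible for $(SP(v^k))$. The feasible set of this problem lies in that of $(P_k)$, and $f(x(k))=m_k\le\min(P_k)$. If the algorithm stops, then $f(x(k))\ge f^*\ge m_k$, so $\theta_{v^k}(x(k))=0$.

(iii) Since $v^k$ is a vertex of $S_k^\circ$, we have $\sigma(v^k)\ge\sigma_{S_k}(v^k)=1$. Take $y\in X$ with $\langle v^k,y\rangle=\sigma(v^k)$, and let $t=(1+a)/(\sigma(v^k)+a)\le1$. Then

$$p(ty)\le-(1-t)a=h(ty,v^k)=-\psi(\sigma(v^k)-1).\qquad\square$$

**Lemma 3.2** *Let $\beta<f^*$ and $Y_\beta\subset\operatorname{int}S_k$. If $F_{u,\mu_k}(x)\le\beta$ for some $u\in S_k^\circ$ and $x\in\mathbb R^n$, then iteration $k$ is an update.*

*Proof.* Lemma 3.1 gives $m_k\le\beta$. If the iteration were exact, then $x(k)\in Y_\beta\setminus\operatorname{int}S_k$, which is empty. □

## 4 An Exact Penalty Parameter and the Number of Updates

Choose radii $0<R_0\le R_1$ such that

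$$R_0U\subset X,\qquad X\cup\{x:f(x)\le f^*\}\subset R_1U.$$

Let $L>0$ be a Lipschitz constant of $f$ on $2R_1U$, and let $\tau$ be the constant of (H3) for $R_1U$. When $\rho>0$, define

$$\delta=\frac12\min\{\rho,1\},\qquad\Lambda=L\tau+\frac{7LR_1}{\delta}\Bigl(1+\frac{2\tau}{R_0}\Bigr). \tag{2}$$

The first lemma does not assume that $(SP(v))$ is feasible. Its projection step is the usual argument for distance penalties (Clarke [4, Proposition 2.4.3]).

**Lemma 4.1** *Assume that $\rho>0$. If $\sigma(v)\le1+\delta$, $\mu>\Lambda$ and $\min F_{v,\mu}\le f^*$, then $(SP1(v,\mu))$ and $(SP(v))$ have the same optimal solutions.*

*Proof.* It suffices to show that $\theta_v$ vanishes at every minimizer $x$ of $F_{v,\mu}$. Suppose that $\theta=\theta_v(x)>0$. Put

$$\lambda=7LR_1/\delta,\qquad G=f+\lambda h(\cdot,v)_+.$$

Since $f(x)\le f^*$, we have $x\in R_1U$. Let $x'$ be the projection of $x$ onto $Y$. Then $x'\in R_1U$ because $0\in Y$, and $\|x-x'\|\le\tau\theta$. Also $\|v\|\le\sigma(v)/R_0\le2/R_0$. Hence

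$$G(x')\le f(x)+L\tau\theta+\lambda(1+2\tau/R_0)\theta=f(x)+\Lambda\theta<F_{v,\mu}(x).$$

Let $y$ minimize $G$ over $Y$. Then

$$f(y)\le G(y)<F_{v,\mu}(x)\le f^*. \tag{3}$$

If $h(y,v)\le0$, then $F_{v,\mu}(y)=G(y)<F_{v,\mu}(x)$, contrary to the choice of $x$. Thus $h(y,v)>0$, and $G=f+\lambda h(\cdot,v)$ near $y$. The optimality condition at $y$ gives $\xi\in\partial f(y)$ such that

$$\zeta=v-\xi/\lambda\in N_Y(y).$$

Since $y\in R_1U$, we have $\|\xi\|\le L$. An optimal solution of $(RCP)$ also lies in $R_1U$, so (3) gives $\lambda h(y,v)<f^*-f(y)\le2LR_1$. Therefore

$$\langle\zeta,y\rangle>1-\frac{3LR_1}{\lambda}=1-\frac{3\delta}{7}>0,\qquad\sigma(\zeta)\le1+\delta+\frac{LR_1}{\lambda}=1+\frac{8\delta}{7}.$$

By (3), the vector $w=\zeta/\langle\zeta,y\rangle$ belongs to $W$. However, since $\delta\le1/2$,

$$\sigma(w)-1<\frac{11\delta}{7-3\delta}\le2\delta\le\rho.$$

This contradicts (1). □

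The next proof packs points near the boundary of a parallel body. This device is due to Dudley [7] and is used for adaptive polyhedral approximation by Lotov, Bushenkov and Kamenev [10]. Here the points $z^k$ lie on different level sets of $p$, so we first group them by level.

**Lemma 4.2** *There is $C_0$, depending only on $n$, $R_1/R_0$ and $a$, with the following property. In every enlarged run with $R_0U\subset S_1$, and for $0<\varepsilon\le1$, at most $C_0\varepsilon^{-(n-1)/2}$ iterations satisfy $\omega_k\le-\varepsilon$.*

*Proof.* Put $e_k=-\omega_k$ and $u^k=v^k/\|v^k\|$. Since $\sigma_{S_k}(v^k)=1$, we have $1/R_1\le\|v^k\|\le1/R_0$. Also $\langle v^k,z^k\rangle\ge1+e_k$. If $k<l$ and $e_k>0$, then $z^k\in S_l$, so $\langle v^l,z^k\rangle\le1$. Hence

$$\langle u^l,z^l-z^k\rangle\ge R_0e_l. \tag{4}$$

Let $\bar e=\min\{1,a/2\}$. By (4), the points $z^k\in R_1U$ with $e_k\ge\bar e$ are at least $R_0\bar e$ apart. Comparing volumes, there are at most $(1+2R_1/(R_0\bar e))^n$ of them.

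Now put $\kappa=R_0/(2R_1(1+2/a))$. For $0<c<\bar e$, let

$$I_c=\{k:c\le e_k<\min\{(1+\kappa)c,\bar e\}\},\qquad K=\{x:p(x)\le-c\}.$$

The set $K$ contains $0$ and all $z^k$ with $k\in I_c$. Fix $k\in I_c$ and $y\in K$. For $0\le t<(a-e_k)/(a-c)$, convexity gives

$$p(ty)\le-a+t(a-c)<-e_k.$$

The definition of $\omega_k$ then forces $h(ty,v^k)\ge-e_k$, that is, $t\langle v^k,y\rangle\le1+e_k$. Letting $t$ tend to its upper bound, we obtain

$$\langle v^k,y-z^k\rangle\le(1+e_k)\frac{e_k-c}{a-e_k}\le\Bigl(1+\frac2a\Bigr)\kappa c=\frac{R_0c}{2R_1}.$$

Consequently,

$$\sigma_K(u^k)-\langle u^k,z^k\rangle\le R_0c/2. \tag{5}$$

By (4) and (5), distinct $k,l\in I_c$ satisfy $\langle u^l-u^k,z^l-z^k\rangle\ge R_0c/2$. Put

$$y^k=z^k+R_1u^k,\qquad K'=K+R_1U,\qquad\eta=\sqrt{R_0c/(2R_1)}\le1.$$

Then

$$\|y^l-y^k\|^2\ge4R_1\langle u^l-u^k,z^l-z^k\rangle\ge(2R_1\eta)^2.$$

Thus the open balls of radius $R_1\eta$ about the points $y^k$, $k\in I_c$, are disjoint. They lie in $(1+\eta)K'$, because $y^k\in K'$ and $R_1U\subset K'$. By (5), a point $x$ of the ball about $y^k$ satisfies

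$$\langle u^k,x\rangle>\sigma_{K'}(u^k)-R_1\eta^2-R_1\eta\ge(1-2\eta)\sigma_{K'}(u^k).$$

So the balls miss $(1-2\eta)K'$ when $\eta<1/2$. Since $K'\subset2R_1U$, comparison of volumes gives

$$|I_c|\,\eta^n\le2^n\bigl[(1+\eta)^n-((1-2\eta)_+)^n\bigr]\le3n\,2^{2n-1}\eta.$$

Therefore

$$|I_c|\le3n\,2^{2n-1}\Bigl(\frac{2R_1}{R_0c}\Bigr)^{(n-1)/2}.$$

Sum this over those $c=(1+\kappa)^i\varepsilon$, $i=0,1,\dots$, that are below $\bar e$. Since $n\ge2$, the sum is bounded by a convergent geometric series. Adding the iterations with $e_k\ge\bar e$ completes the proof. □

**Theorem 4.1** *Assume (H1)–(H3) and $\rho>0$, and let $\delta$ and $\Lambda$ be given by (2). For every ordinary or enlarged run with $R_0U\subset S_1$, the following hold.*

*(i) The number of updates is at most*

$$1+\bigl(\log_B(\Lambda/\mu_1)\bigr)_++C\delta^{-(n-1)/2}, \tag{6}$$

*where $C$ depends only on $n$, $R_1/R_0$ and $p(0)$.*

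*(ii) There is $\bar k$ such that, at every iteration $k\ge\bar k$, we have $\theta_{v^k}(x(k))=0$ and $x(k)$ solves $(SP(v^k))$ and $(P_k)$. At these iterations, $(SP1(v^k,\mu))$ and $(SP(v^k))$ have the same optimal solutions for every $\mu>\Lambda$.*

*(iii) If $\mu_1>\Lambda$ and $X\subset(1+\delta)S_1$, then there is no update at all.*

*Proof.* Call iteration $k$ *deep* if $\sigma(v^k)>1+\delta$. By Lemma 3.1 (iii), a deep iteration satisfies

$$\omega_k\le-\psi(\delta)\le-\frac{a\delta}{a+2}.$$

By Lemma 4.2, there are at most $C\delta^{-(n-1)/2}$ deep iterations, where $C=C_0(1+2/a)^{(n-1)/2}$.

(i) Since $m_k\le f^*$, Lemma 4.1 shows that every update with $\mu_k>\Lambda$ is deep. The $j$-th update takes place with $\mu_k=B^{j-1}\mu_1$. Hence at most $1+(\log_B(\Lambda/\mu_1))_+$ updates have $\mu_k\le\Lambda$.

(ii) Take $\bar k$ beyond all updates and all deep iterations. Lemma 3.1 (ii) gives the first assertion. For $k\ge\bar k$ and any $\mu$, we have $\min F_{v^k,\mu}\le f(x(k))=m_k\le f^*$. Thus Lemma 4.1 gives the second assertion.

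(iii) Here $\sigma(v^k)\le(1+\delta)\sigma_{S_k}(v^k)=1+\delta$ for all $k$. No iteration is deep, and every $\mu_k$ exceeds $\Lambda$. □

Every initial polytope contains $R_0U$ for some $R_0>0$. Hence Theorem 4.1 (ii) and Proposition 2.1 contain [13, Theorem 5.2].

## 5 Necessity of a Positive Margin

We use the following fact. If a compact set $K$ lies in the interior of a convex set $D$, then there is a polytope $S$ with $K\subset\operatorname{int}S$ and $S\subset\operatorname{int}D$. To obtain $S$, cover $K$ by finitely many open cubes whose closures lie in $\operatorname{int}D$, and take the convex hull of these closures.

**Lemma 5.1** *Assume that $\rho=0$. For every compact $K\subset\operatorname{int}X$ and $M>0$, there are $u,x\in\mathbb R^n$ and $\beta<f^*$ such that $F_{u,M}(x)\le\beta$ and $\langle u,y\rangle<1$ for all $y\in K\cup Y$.*

*Proof.* We have $K\subset tX$ for some $0<t<1$. Choose $w\in W$ with $\sigma(w)\le1/t$, and let $x$ be a corresponding point of $Y$. Then $\langle w,\cdot\rangle\le1$ on $K\cup Y$. For small $\varepsilon>0$, take $u=(1-\varepsilon)w$ and $\beta=F_{u,M}(x)=f(x)+M\varepsilon$. □

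Each halfspace supplied by this lemma can cause an update. To obtain many updates, we must keep the points added in earlier iterations inside the halfspaces needed later.

**Theorem 5.1** *Assume (H1), (H2) and $\rho=0$.*

*(i) There is $\mu_0>0$ with the following property. For all $\mu_1\ge\mu_0$, $B>1$, $0<\alpha<1$ and positive integers $N$, there is an initial polytope $S_1\supset\alpha X$ such that the first $N$ iterations of every ordinary run from $S_1$ are updates.*

*(ii) For all $\mu_1>0$ and $B>1$, there is an infinite enlarged run in which every iteration is an update.*

*Proof.* (i) Let $m(\mu)=\inf\{F_{u,\mu}(x):u\in X^\circ,\ x\in\mathbb R^n\}$. Given $\mu_1$, $B$ and $N$, put $M=B^N\mu_1$, so that $\mu_k\le M$ for $k\le N$.

Suppose first that $m(\mu)<f^*$ for every $\mu>0$. Then any $\mu_0$ will do. Choose $u\in X^\circ$ and $x$ with $\beta=F_{u,M}(x)<f^*$, and choose $S_1\subset X$ with $\alpha X\cup Y_\beta\subset\operatorname{int}S_1$. Since $u\in S_k^\circ$ for all $k$, Lemma 3.2 applies for $k=1,\dots,N$.

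In the other case, choose $\mu_0$ with $m(\mu_0)\ge f^*$, and let $\mu_1\ge\mu_0$. For $k\le N$, write $\sigma_k=\sigma(v^k)\ge1$. Then $v^k/\sigma_k\in X^\circ$, and

$$h(x,v^k/\sigma_k)=\frac{h(x,v^k)+\sigma_k-1}{\sigma_k}.$$

Hence

$$f^*\le F_{v^k/\sigma_k,\mu_k}(x(k))\le m_k+M(\sigma_k-1).$$

By Lemma 3.1 (iii),

$$p(z^k)\le-\psi\bigl((f^*-m_k)/M\bigr)\qquad(k\le N). \tag{7}$$

Set $K_1=\alpha X$. For $j=1,\dots,N$, apply Lemma 5.1 to $K_j$ and $M$ to obtain $u^j$, $x^j$ and $\beta_j$, and put

$$K_{j+1}=K_j\cup\{x:p(x)\le-\psi((f^*-\beta_j)/M)\}.$$

These sets are increasing compact subsets of $\operatorname{int}X$. Let

$$\beta=\max_j\beta_j,\qquad D=\{x\in X:\langle u^j,x\rangle\le1,\ j=1,\dots,N\}.$$

The compact set $\alpha X\cup Y_\beta$ lies in $\operatorname{int}D$. Choose a polytope $S_1\subset D$ containing it in its interior.

We show by induction on $k$ that $u^j\in S_k^\circ$ for $k\le j\le N$. This holds for $k=1$. If it holds for $k$, then $m_k\le F_{u^k,M}(x^k)\le\beta_k\le\beta$. By Lemma 3.2, iteration $k$ is an update, so the algorithm does not stop. By (7), $z^k\in K_{k+1}$. For $j>k$, we have $K_{k+1}\subset K_j$, and hence $\langle u^j,z^k\rangle<1$. Thus $u^j\in S_{k+1}^\circ$. This completes the induction and shows that iterations $1,\dots,N$ are updates.

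(ii) We construct polytopes $S_k\subset\operatorname{int}X$ successively. Let $K=\{0\}$ if $k=1$, and $K=S_{k-1}\cup\{z^{k-1}\}$ otherwise. Apply Lemma 5.1 to $K$ and $M=\mu_k$, and choose $S_k$ with

$$K\cup Y_\beta\subset\operatorname{int}S_k,\qquad S_k\subset\{x\in\operatorname{int}X:\langle u,x\rangle\le1\}.$$

An enlarged run can reach $S_k$ by adding its vertices. By Lemma 3.2, iteration $k$ is an update. Since $S_k\subset\operatorname{int}X$, we have $\sigma(v^k)>1$. Lemma 3.1 (iii) gives $z^k\in\operatorname{int}X$, so the construction continues. □

**Theorem 5.2** *Under (H1)–(H3), the following are equivalent.*

*(a) $\rho>0$.*

*(b) For all $\mu_1>0$, $B>1$ and $0<\alpha<1$, the number of updates is bounded uniformly over all ordinary runs with $\alpha X\subset S_1$.*

*(c) There are $\Lambda>0$ and $0<\alpha<1$ such that no ordinary run with $\mu_1>\Lambda$ and $\alpha X\subset S_1$ has an update.*

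*(d) Every enlarged run has finitely many updates.*

*Proof.* Assume (a). Theorem 4.1 (i) gives (d), and it gives (b) when $R_0$ is chosen with $R_0U\subset\alpha X$. Theorem 4.1 (iii) gives (c) with $\alpha=1/(1+\delta)$.

If (a) fails, then Theorem 5.1 (i) contradicts (b) and (c), and Theorem 5.1 (ii) contradicts (d). □

**Remark 5.1** For ordinary runs, the necessity statements concern uniformity in the initial polytope. We do not claim that $\rho=0$ always yields a single ordinary run with infinitely many updates. Example 6.2 shows that it can.

**Remark 5.2** Let $\rho_0$ be defined by (1), with $f(x)<f^*$ replaced by $x\in\operatorname{int}X$ in the definition of $W$. Then $\rho\ge\rho_0$ for every $f$. Equality holds when $f$ is the gauge of $X$, since then $f^*=1$. Hence, under (H2) and (H3), $\rho_0>0$ is the weakest condition on the constraints that ensures (b) for every objective function satisfying (H1).

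## 6 Sharpness of the Results

### 6.1 Orders of the Bounds

**Theorem 6.1** *For $n\ge2$ and $0<\rho\le1$, there is a problem with margin $\rho$ and continuously differentiable data that satisfies the assumptions of [13] and admits*

$$R_0=\tfrac12,\qquad R_1=1,\qquad L=4,\qquad\tau=1,\qquad p(0)=-1.$$

*For all $\mu_1>0$ and $B>1$, this problem has an initial polytope $S_1\supset R_0U$ from which every ordinary run has at least $(8\rho)^{-(n-1)/2}$ updates.*

*Proof.* Let $t=1/(1+\rho)\ge1/2$, and let $\ell$ be the nonpositive $x_n$-axis. Put

$$f(x)=\|x\|^2,\qquad p(x)=\|x\|^2-1,\qquad r_1(x)=\operatorname{dist}(x,\ell)^2-t^2.$$

Then $X=U$, $Y=\ell+tU$, $f^*=1$ and $\operatorname{dist}(x,Y)\le r_1(x)_+$. The origin minimizes $f$ and satisfies $r_1(0)<0$. Every $x\in Y\cap\operatorname{bd}X$ has $x_n<0$, so a distant point $y\in\ell$ verifies (A5).

We have $\sigma_Y(w)=t\|w\|$ if $w_n\ge0$, and $\sigma_Y(w)=+\infty$ otherwise. Thus every $w\in W$ has norm $1/t$. Since $(0,\dots,0,1/t)\in W$, the margin is $\rho$.

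Take a maximal subset of the unit ball of $\mathbb R^{n-1}$ with mutual distances at least $\sqrt{8\rho}$. The balls of radius $\sqrt{8\rho}$ about its points cover the unit ball, so it has $N\ge(8\rho)^{-(n-1)/2}$ points. Lift them to unit vectors $e^1,\dots,e^N\in\mathbb R^n$ with nonnegative last coordinate. If $x\in U$ and $\langle e^j,x\rangle>t$, then

$$\|x-e^j\|^2<2(1-t)\le2\rho.$$

Hence each $x\in U$ satisfies $\langle e^j,x\rangle>t$ for at most one $j$.

Let $M=B^N\mu_1$, and choose $0<\varepsilon<1$ with $\beta=t^2+M\varepsilon<1$. Put $u^j=(1-\varepsilon)e^j/t$. Then $F_{u^j,M}(te^j)=\beta$, and $\langle u^j,\cdot\rangle<1$ on $Y$. Since $\frac12U\subset Y$, we can choose $S_1$ with

$$\tfrac12U\cup Y_\beta\subset\operatorname{int}S_1,\qquad S_1\subset\{x\in U:\langle u^j,x\rangle\le1,\ j=1,\dots,N\}.$$

Each added point $z^k$ violates at most one of these $N$ inequalities. So for every $k\le N$, some $u^j$ remains in $S_k^\circ$, and iteration $k$ is an update by Lemma 3.2. □

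Thus the exponent in (6) is best possible, even under the assumptions of [13]. Moreover, under those assumptions, a large $\mu_1$ need not prevent updates for all initial polytopes. Theorem 4.1 (iii) therefore needs some restriction on $S_1$.

**Example 6.1** For $0<\rho\le1$, let $n=2$ and

$$f(x)=\max\{x_1+x_2,\ 2|x_1|,\ -2x_2\},\qquad p(x)=\|x\|_\infty-1,\qquad r_1(x)=x_2-\rho x_1-1.$$

A feasible point either has $f\ge2$, or has $x_2\ge1$ and $x_1\ge0$. Hence $f^*=f(0,1)=1$. The point $x=(-\frac14,1-\frac\rho4)\in\operatorname{bd}Y$ has $f(x)=(3-\rho)/4<1$. So $W=\{(-\rho,1)\}$, and the margin is $\rho$. We may take $R_0=\tau=1$ and $R_1=L=2$.

For $u=(0,1)\in X^\circ$ and $\mu_1<1+1/\rho$, we have

$$\beta=F_{u,\mu_1}(x)=1-\frac{1+\rho}{4}+\frac{\mu_1\rho}{4}<1.$$

By Lemma 3.2, the first iteration is an update whenever $\alpha X\subset S_1$ with $\alpha$ close enough to one. Therefore every $\Lambda$ in Theorem 5.2 (c) is at least $1+1/\rho$, and the order of (2) is best possible.

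### 6.2 Infinitely Many Updates for a Calm Problem

**Example 6.2** Let $n=2$, and use the coordinates $s=x_1$ and $t=1-x_2$. For small $\varepsilon>0$, put

$$\gamma=\frac{1+2\varepsilon}{2(1+\varepsilon)},\qquad\chi=\frac{(1+\gamma)^2}{2}.$$

Thus $\gamma\to1/2$ and $\chi\to9/8$ as $\varepsilon\to0$. Define

$$f=\max\{|x_1|/2,\ |x_2|\},\qquad p=\max\{(s^2-t)/\varepsilon,\ -x_2-2\},$$

$$r_1=\chi s^2-t,\qquad r_2=-x_1,\qquad r_3=-x_2.$$

Slater's condition and (H1)–(H3) hold. The only feasible point is $\bar x=(0,1)$ in $x$-coordinates, and $f^*=1$. We show that $(RCP)$ has an exact penalty function, although one initial polytope leads to infinitely many updates for all sufficiently large $\mu_1$.

*An exact penalty function.* For $\mu\ge1/(\chi-1)$, we claim that

$$f+\mu\Bigl(\sum_j(r_j)_++(-p)_+\Bigr)\ge1\quad\text{on }\mathbb R^2.$$

This is clear if $x_2\le-1$ or $-p>1$. Otherwise $p=(s^2-t)/\varepsilon$, and the claim follows from $f\ge1-t$ and $(\chi-1)t=r_1+\chi\varepsilon(-p)$, because $\chi\varepsilon\le1$.

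*The points added in Step 2b.* An edge on the line $t=gs-q$, where $0<g\le2$ and $0\le q\le1$, corresponds to

$$v=\frac{(g,1)}{1+q},\qquad h(x,v)=\frac{t-gs+q}{1+q}.$$

For fixed $s$, the minimum of $\max\{(s^2-t)/\varepsilon,h\}$ over $t$ is $(s^2-gs+q)/(1+q+\varepsilon)$. Hence, if $q<g^2/4$, Step 2b adds the unique minimizer

$$s=\frac g2,\qquad t=s^2+\frac{\varepsilon(s^2-q)}{1+q+\varepsilon}. \tag{8}$$

The second piece of $p$ is inactive at this point, since it is below $-1$.

Let $c^i=(\gamma^i,2\gamma^{2i+1})$ in $(s,t)$-coordinates, for $i\ge0$.

- The edge $E_i=[c^i,\bar x]$ has $g=2\gamma^{i+1}$ and $q=0$. For it, (8) gives $c^{i+1}$.
- The edge $T_i=[c^i,c^{i+1}]$ has $g=2(1+\gamma)\gamma^{i+1}$ and $q=2\gamma^{2i+2}$, so $g^2=4\chi q$. Let $d^i$ be the point (8) for this edge.

Divide $s$ by $\gamma^i$ and $t$ by $\gamma^{2i}$. As $\varepsilon\to0$, the points $c^i,d^i,c^{i+1}$ then tend to $(1,1)$, $(\frac34,\frac9{16})$, $(\frac12,\frac14)$, uniformly in $i$. The scaled pairs $(g,q)$ of $[c^i,d^i]$ and $[d^i,c^{i+1}]$ tend to $(\frac74,\frac34)$ and $(\frac54,\frac38)$. On the same scale, the slopes of $[c^{i+1},d^{i+1}]$, $T_{i+1}$ and $E_{i+1}$ tend to $\frac78$, $\frac34$ and $\frac12$, and the slope of $T_i$ tends to $\frac32$. So, for small $\varepsilon$, the slopes decrease strictly along each of the chains

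$$c^0,d^0,\dots,d^{i-1},c^i,\bar x\qquad\text{and}\qquad c^0,d^0,\dots,d^{i-1},c^i,c^{i+1},\bar x. \tag{9}$$

Let $S_1$ have the vertices $\bar x$, $c^0$ and, in $x$-coordinates, $(0,-1)$ and $(-1,0)$. Replacing its edge $E_0$ by a chain (9) gives the boundary of a convex polygon.

*The values in Step 1.* The three other edges of $S_1$ have $\min F_{v,\mu}\ge1$ for large $\mu$. For $v=(-1,1)$, this follows from $F_{v,\mu}\ge x_2+r_2+h=1$. For $v=(-1,-1)$ and $v=(2-2\gamma,-1)$, we have $\langle v,\cdot\rangle<1$ on the compact set $Y$. So $\theta_v$ has a positive minimum, while $f\ge0$.

For an edge on $t=gs-q$, and for $\nu>1$ and $\mu\ge2\nu$, we have

$$F_{v,\mu}\ge1-t+(\nu-1)(\chi s^2-t)+\nu(t-gs+q)\ge1+\nu q-\frac{\nu^2g^2}{4(\nu-1)\chi}. \tag{10}$$

For the two edges at $d^i$, the ratio $4\chi q/g^2$ tends to $54/49$ and $27/25$, both of which exceed $21/20$. Hence (10) with $\nu=21$ gives $\min F_{v,\mu}\ge1$ for these edges.

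For $E_i$, (10) with $\nu=2$ gives $\min F_{v,\mu}\ge1-4\gamma^{2i+2}/\chi$. This minimum is less than one, since the points of $E_i\setminus\{\bar x\}$ near $\bar x$ lie in $Y$ and have $f<1$.

The line through $T_i$ is tangent to the parabola $r_1=0$ at $(s,t)=(g/(2\chi),q)$. This point is the only zero of $\theta_v$. Near it, $f=1-t$ and $r_2,r_3<0$. Moving along the line by a small $\Delta$ in the coordinate $s$ gives

$$F_{v,\mu}=1-q-g\Delta+\mu\chi\Delta^2.$$

Therefore, for every $\mu$, each minimizer has $\theta_v>0$, and

$$\min F_{v,\mu}<1-2\gamma^{2i+2}<1-4\gamma^{2i+4}/\chi.$$

In particular, for large $\mu$, Step 1 prefers $T_i$ to $E_{i+1}$.

*The run.* Let $\mu_1$ be large enough for all these estimates. By induction on $i\ge0$, iteration $2i+1$ selects $E_i$ and adds $c^{i+1}$. Iteration $2i+2$ selects $T_i$, is an update, and adds $d^i$. Since $m_k<f^*$ for all $k$, the algorithm never stops. Hence $\mu_k\to\infty$.

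## 7 Conclusion

Under (H1)–(H3), the margin $\rho$ determines whether Algorithm IA-P has a penalty parameter that is exact for all sufficiently fine initial polytopes. For small positive $\rho$ and initial polytopes containing a fixed ball, a parameter of order $1/\rho$ is exact after at most $O(\rho^{-(n-1)/2})$ updates, and neither order can be lowered. If $\rho=0$, the number of updates has no bound uniform over such initial polytopes, even when the initial parameter is large and the original problem has an exact penalty function.
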